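# The Price of Monotone Entropy in Active Object Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreopoulos and Tsotsos gave conditions under which a new view lowers the entropy of a target map, and proposed guaranteeing such a decrease at every step. We determine what this guarantee costs for an exact Bayesian map on $N$ fixed cells, with a uniform prior and a recognizer whose likelihood ratios are at most a constant $\Lambda$. A policy whose entropy never rises has error probability $\Omega(1/\ln N)$, however many views it takes. This order is attained when the detection rate of a binary recognizer can be set cell by cell. For such views we also find the optimal error, up to constant factors, for every budget that exceeds the capacity bound by a large enough multiple of $\sqrt{\ln N\ln\ln N}$. Finally, we find the exact rise in entropy that must be tolerated before arbitrarily small error becomes possible with freely chosen views.

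## 1. Introduction

When Lindley introduced entropy into the design of experiments [13], he showed that an observation cannot increase uncertainty on average, although a surprising outcome can. Entropy has since become a common measure of progress in active vision and search [5, 6, 10]. A system that maintains a map of target probabilities may promise progress in several ways:

- **Average decrease**: the expected entropy never rises.
- **Bounded rebound**: the entropy never rises more than a fixed amount above an earlier value.
- **Monotone entropy**: the entropy never rises, whatever the sensor reports.
- **Monotone variance**: the sum of the cells' Bernoulli variances never rises.

The first promise is automatic under Bayesian updating. The last two are suggested by the theory of Andreopoulos and Tsotsos [1]. Their Localization Tradeoff theorem derives a decrease in entropy from *boundary constraints*, which say that every cell's variance decreases, together with side conditions in two of its cases. They propose designing the search so that the entropy is certain to decrease, with the aim of making termination by probability thresholding more reliable.

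Without a monotonicity requirement, noisy search and feedback coding are well understood [3, 9, 10, 14]. Processes that move along the level sets of a concave or convex function appear in balancing games, curvature flows and finance [7, 11, 12, 15], and we borrow this device. The closest learning strategy we know is Zhong's "pure accumulation" [18], which identifies one of two states with certainty while its uncertainty decreases surely. It relies on jumps between the beliefs $p$ and $1-p$, and hence on unbounded likelihood ratios. We know of no earlier bound on the reliability of monotone search with an imperfect recognizer.

In this paper we first show that the side conditions of [1] can be dropped. We then show that the guarantee itself is costly, whatever conditions are used to secure it. With $N$ equally likely cells and likelihood ratios at most $\Lambda$: (i) Monotone entropy forces error $\Omega(1/\ln N)$, and monotone variance forces constant error. (ii) For freely graded binary views the first bound is tight, and we obtain the tradeoff between error and search cost outside a narrow window around the capacity bound. (iii) With freely chosen views, the error floor disappears exactly when the tolerated rebound reaches the binary entropy of $1/(1+\sqrt\Lambda)$.

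## 2. Problem Formulation

**Assumption 1.** A single target occupies a cell $I$, uniformly distributed over $N\ge2$ fixed cells. A constant $\Lambda>1$ bounds the strength of the recognizer.

We write $L=\ln N$ and $\gamma=(\Lambda-1)/(\Lambda+1)$. Entropy $H$, binary entropy $h$ and relative entropy $\mathrm{KL}$ are in nats. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\Lambda$.

**Definition 1. (View)** A view is a conditional distribution $W(y|i)>0$ on a finite set of outcomes, with $W(y|i)\le\Lambda W(y|j)$ for all $y,i,j$. It is *graded* if $y=\pm1$ and $W(y|i)=(1+yg_i)/2$ with $|g_i|\le\gamma$. It is *sharp* if $W(\cdot|i)$ depends only on whether $i$ lies in some set $S$, its field of view.

A graded view gives each cell its own detection rate, as do the detection functions used in sensor planning [17].

**Definition 2. (Policy)** A policy chooses views from the past outcomes and its own random bits, and stops after an almost surely finite number $T$ of views. The *target map* $p_n$ is the posterior of $I$ after $n$ views. The *leader* of a map $p$ is its most probable cell, with ties broken by index, and $\delta(p)=1-\max_ip(i)$. The policy reports the leader of $p_T$. Its error is $\mathrm{err}=E\,\delta(p_T)$, and no other report does better.

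Since $W$ may depend on the history, this covers both the normal and the simplified Bayesian updating of [1]. It also covers unobserved dead-reckoning errors, provided that the bound $\Lambda$ holds between any two pairs of a cell and a pose and that the map is the exact posterior.

**Definition 3. (Rebound)** The rebound of a run is
$$R=\max_{0\le m\le n\le T}\big(H(p_n)-H(p_m)\big).$$
A policy is *monotone* if $R=0$ almost surely.

The maps form a martingale, and consecutive maps $p,p'$ satisfy
$$p(i)/\Lambda\le p'(i)\le\Lambda p(i),\qquad \delta(p')\ge\delta(p)/\Lambda. \tag{1}$$
For any two distributions with $p>0$,
$$H(p')=H(p)+\sum_i\big(p'(i)-p(i)\big)\ln\frac1{p(i)}-\mathrm{KL}(p'\|p). \tag{2}$$
Let $V(p)=\sum_ip(i)(1-p(i))$. With $\delta=\delta(p)$ we have
$$h(\min\{\delta,\tfrac12\})\le H(p)\le h(\delta)+\delta\ln(N-1), \tag{3}$$
$$\max\{\delta,\,2\delta(1-\delta)\}\le V(p)\le2\delta. \tag{4}$$
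The upper bound in (3) is Fano's inequality [4], and it increases with $\delta$ on $[0,1-1/N]$. The lower bound follows from $H(p)\ge h(\delta)$ and $H(p)\ge-\ln(1-\delta)$. For (4), use $(1-\delta)^2\le\sum_ip(i)^2\le\min\{1-\delta,\,(1-\delta)^2+\delta^2\}$.

By Lemma 3 of [1], the boundary constraints are equivalent to the hypothesis of the following theorem. Thus the additional conditions in Theorem 3(i) and (iv) of [1], including dual support, are unnecessary.

**Theorem 1. (Boundary Constraints Suffice)** *If $p'(i)(1-p'(i))<p(i)(1-p(i))$ for every $i$, then $H(p')<H(p)$.*

*Proof.* Each $p'(i)$ is either below both $p(i)$ and $1-p(i)$, or above both. At least one cell is of the second kind, since both maps sum to one. Such a cell has $p'(i)>\frac12$, so there is exactly one, say $a$.

Let $j$ be the leader of $p$, and let $q$ be $p'$ with entries $a$ and $j$ exchanged. If $a\ne j$, then $q(a)\le1-p'(a)<p(a)$. Hence $q(i)<p(i)$ for all $i\ne j$. Apply (2) to $p$ and $q$. The sum equals $\sum_{i\ne j}(q(i)-p(i))\ln(p(j)/p(i))\le0$, and $\mathrm{KL}(q\|p)>0$. So $H(p')=H(q)<H(p)$. $\square$

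Theorem 1 concerns one realized outcome. In the next section we ask for a decrease under every outcome.

## 3. Monotone Localization Has an Error Floor

**Definition 4. (Entropy Barrier)** Let $b=1/(1+\sqrt\Lambda)$. The entropy barrier is $\eta^*=h(b)$. For $0\le\eta<\eta^*$, let $\delta_\eta\in(0,1-1/N)$ solve
$$h(\delta_\eta)+\delta_\eta\ln(N-1)=\eta^*-\eta.$$

For fixed $\eta$ and $N\to\infty$ we have $\delta_\eta\to0$, and therefore $\delta_\eta=(1+o(1))(\eta^*-\eta)/L$.

**Theorem 2. (Error Floor)** *Under Assumption 1, with no bound on the number of views:*

*(i) Every policy satisfies $\mathrm{err}+P(R>\eta)\ge\delta_\eta/\Lambda$ for every $0\le\eta<\eta^*$. In particular, monotone policies have error $\Omega(1/L)$.*

*(ii) If $V(p_n)$ is almost surely non-increasing, then $\mathrm{err}\ge b(1-b)/\Lambda$.*

*(iii) A monotone policy that uses only sharp views has, almost surely, $\delta(p_n)\ge(1-o(1))\ln L/(\Lambda L)$ for all $n$, as $N\to\infty$.*

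*Proof.* Call a map *settled* if $\delta(p)<b$. Two consecutive settled maps have the same leader. Indeed, distinct leaders $i$ and $j$ would give $p(i)/p(j)>\sqrt\Lambda$ and $p'(j)/p'(i)>\sqrt\Lambda$, and hence $W(y|j)>\Lambda W(y|i)$.

(i) Let $\sigma$ be the first step at which $H(p_n)<\eta^*-\eta$, or $T$ if there is none. The prior does not meet this condition, since $L\ge\ln2>\eta^*$. By (3), every map that does not meet it has $\delta\ge\delta_\eta$. By (1), $\delta(p_\sigma)\ge\delta_\eta/\Lambda$. So the leader at step $\sigma$ is wrong with probability at least $\delta_\eta/\Lambda$.

If $\sigma<T$ and $R\le\eta$, all maps from step $\sigma$ on have entropy below $h(b)$. They are settled by (3), so the leader at step $\sigma$ is the one reported. This proves (i).

(ii) Let $\sigma$ be the first step at which $V(p_n)<2b(1-b)$, or $T$ if there is none. The prior has $V\ge\frac12>2b(1-b)$. By (4), maps below this level are settled, and all other maps have $\delta\ge b(1-b)$. The argument of (i) applies.

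(iii) Fix $0<\varepsilon<1$, put $\bar\delta=(1-\varepsilon)\ln L/L$, and suppose $\delta(p)\le\bar\delta$. Consider a sharp view that can change the map. Complementing its set $S$ if necessary, assume that the leader is outside $S$. The update preserves the conditional distributions $p_S$ and $p_{S^c}$. If it gives $S$ mass $x$, the entropy becomes
$$\phi(x)=h(x)+xH(p_S)+(1-x)H(p_{S^c}).$$
By the martingale property and (1), some outcome has $p(S)<x\le\Lambda\bar\delta$. By (3),
$$H(p_{S^c})\le H(p)/(1-\bar\delta)\le(1-\varepsilon)\ln L+o(1).$$
On $(0,\Lambda\bar\delta]$ we have $h'\ge\ln L-\ln\ln L-O(1)$. So for large $N$, $\phi'>0$ on this interval, and that outcome raises the entropy. A monotone policy therefore cannot change the map once $\delta\le\bar\delta$. By (1), $\delta$ never falls below $\bar\delta/\Lambda$. Since $\varepsilon$ is arbitrary, (iii) follows. $\square$

For example, a recognizer with 10% false positive and false negative rates has $\Lambda=9$ and a barrier of about $0.81$ bits. With $10^6$ cells, $\delta_0>0.03$. Monotone entropy then forces an error above $1/300$, and monotone variance forces an error of at least $1/48$.

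## 4. Reliability vs. Search Cost

We now show that the order $1/L$ and the barrier $\eta^*$ in Theorem 2(i) are optimal. The results are stated in Sec. 4.1 and proved in Secs. 4.2–4.4.

### 4.1. Definitions and Discussion

**Definition 5. (Capacity and Slack)** Let
$$C=\tfrac12\big[(1+\gamma)\ln(1+\gamma)+(1-\gamma)\ln(1-\gamma)\big].$$
Let $\mathcal E(N,D)$ be the infimum of the error over monotone policies that use at most $L/C+D$ views, all graded. We call $D$ the slack.

A graded view carries at most $C$ nats of information about $I$. By Fano's inequality, vanishing error requires a budget of $(1-o(1))L/C$ graded views, even without monotonicity.

**Theorem 3. (Cost Tradeoff)** *There is a constant $A=A(\Lambda)\ge1$ such that, for all sufficiently large $N$ and all $D\ge A\sqrt{L\ln L}$,*
$$\mathcal E(N,D)=\Theta\!\left(\frac{\ln(2+L/D)}{L}\right).$$

**Theorem 4. (Rebound Threshold)** *For every $N\ge2$ and $0<\varepsilon\le\frac12$, there is a policy with $R\le\eta^*$ on every run and error at most $\varepsilon$ that uses at most*
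$$L/C+O\big(\sqrt{L\ln(1/\varepsilon)}+\ln(1/\varepsilon)\big)$$
*views. Its views have two outcomes, and all but at most one are graded.*

Thus a monotone policy can localize at capacity, with error $O(\ln L/L)$. Error $O(1/L)$ requires, and is attained with, a constant factor more views. Beyond that, further views do not improve the order of the error. With $2L/C$ views, a tolerated rebound of $\eta^*$ gives error $N^{-\Omega(1)}$, while each fixed smaller tolerance leaves an optimal error of order $1/\ln N$.

The proof of Theorem 2 shows what a good monotone policy must do. It must keep its entropy above the barrier until it is almost certain, so that a wrong leader can still be displaced. A mass of order $1/L$, spread over all cells, holds a constant amount of entropy. Our policy keeps such masses in reserve and uses them to offset the changes in entropy caused by comparing candidates.

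**Definition 6. (Packets and Moves)** Write the map as $p=\sum_kw_k\nu_k$, with weights $w_k>0$ and distributions $\nu_k$ on the cells. Each term is a *packet*. Packets may overlap, and a *point packet* is supported on one cell. The *score* of packet $k$ is $s_k=\sum_i\nu_k(i)\ln(1/p(i))$. A *move* is a vector $(u_k)$ with
$$|u_k|\le\gamma,\qquad\sum_kw_ku_k=0,\qquad\sum_kw_ku_ks_k=0. \tag{5}$$

A move is executed by the graded view $g_i=\sum_kw_ku_k\nu_k(i)/p(i)$. Its outcomes are equally likely, and outcome $y$ replaces each $w_k$ by $w_k(1+yu_k)$. The sum in (2) equals $y\sum_kw_ku_ks_k=0$. Hence **a move never raises the entropy**.

Splitting or merging packets leaves the map unchanged. Moves on disjoint sets of packets can be executed in the same view. Gibbs' inequality gives $s_k\ge H(\nu_k)$, and a point packet has $0\le s_k\le\ln(1/w_k)$.

### 4.2. Proof of Theorem 3: Lower Bound

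By Theorem 2(i), we may assume that $L/D$ exceeds a large constant. Pad the policy with views $g=0$ so that $T=\lfloor L/C+D\rfloor$. Put
$$t=\lfloor L/C-D\rfloor,\qquad\omega=3D\ln\Lambda+\ln2,\qquad a=\frac{\ln(L/\omega)}{4\Lambda^3}.$$
Then $0\le t<T\le t+3D$ and $2\ln3\le a\le\ln L$.

We first show that $H(p_t)>a$ with probability at least $\frac12$. This is the usual strong converse argument [16]. Let $Y_i=\prod_{n\le t}(1+y_ng_{n,i})$ and $\bar Y=\frac1N\sum_iY_i$, so that $p_t(i)=Y_i/(N\bar Y)$. Given the policy's random bits, an outcome sequence has probability $2^{-t}\bar Y$. Hence $P(\bar Y<\frac18)\le\frac18$.

The increments of $\ln Y_I$ are bounded by $\ln\Lambda$ in absolute value. Given $I$ and the past, each has mean at most $C$. So $\ln Y_I$ is at most $Ct$ plus a martingale of mean zero and variance $O(L)$. For large $N$ we have $L-2a-\ln8\ge Ct+CD/2$, and Chebyshev's inequality gives
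$$P(\ln Y_I\ge L-2a-\ln8)=O(L/D^2)\le\tfrac18.$$
Therefore $P(p_t(I)\ge e^{-2a})\le\frac14$. Whenever $H(p_t)\le a$, this event has conditional probability at least $\frac12$, by Markov's inequality. The claim follows.

Now suppose $H(p_t)>a$. Let $\sigma$ be the first step in $(t,T]$ with $H(p_\sigma)\le a$, or $T$ if there is none. Let $\mathcal F_\sigma$ be the history up to $\sigma$. Put $p=p_{\sigma-1}$ and $U=\{i:p(i)<e^{-\omega}\}$. Group the cells into the leader, the other cells outside $U$, and the other cells in $U$. At most $e^\omega$ cells lie outside $U$, so
$$a<H(p)\le\ln3+\delta(p)\,\omega+p(U)\,L.$$
One of the following cases must hold.

1. $p(U)\ge a/(4L)$. By (1), each cell of $U$ ends with probability below $e^{-\omega}\Lambda^{3D}=\frac12$. Thus $\delta(p_T)\ge p_T(U)/2$, whether or not the final leader is in $U$. Hence
$$E[\delta(p_T)\mid\mathcal F_\sigma]\ge p_\sigma(U)/2\ge a/(8\Lambda L).$$

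2. $\delta(p)\ge a/(4\omega)$. Then $\delta(p_\sigma)\ge a/(4\Lambda\omega)$. Either $\sigma=T$, or $H(p_\sigma)\le a$ and Lemma 1 below applies. In both events,
$$E[\delta(p_T)\mid\mathcal F_\sigma]\ge e^{-4\Lambda^3a}\,a/(8\Lambda\omega)=a/(8\Lambda L).$$

So $\mathrm{err}\ge a/(16\Lambda L)=\Omega(\ln(2+L/D)/L)$. $\square$

**Lemma 1.** *For a monotone policy with bounded $T$ and any stopping time $\sigma\le T$,*
$$E[\delta(p_T)\mid\mathcal F_\sigma]\ge\tfrac12\,\delta(p_\sigma)\,e^{-4\Lambda^3H(p_\sigma)}.$$

*Proof.* Consider one update from $p$ to $p'$. Let $e_i=p'(i)-p(i)$ and $\chi=\sum_ie_i^2/p(i)$. Each non-leader has $p(i)\le\delta(p)$, so the non-leaders contribute at most $\delta(p)\chi$ to $\sum_ie_i^2$. The leader contributes at most the same amount, by $\sum_ie_i=0$ and Cauchy–Schwarz.

Since $x\ln x-x+1\ge(x-1)^2/(2\Lambda)$ on $(0,\Lambda]$, we have $\chi\le2\Lambda\,\mathrm{KL}(p'\|p)$. Put $G=E[H(p)-H(p')]$, which equals $E\,\mathrm{KL}(p'\|p)$ by (2). Using (4),
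$$V(p)-E\,V(p')=E\sum_ie_i^2\le4\Lambda V(p)G.$$
Also $V(p')=\sum_{i\ne j}p'(i)p'(j)\ge V(p)/\Lambda^2$. Because $H(p)-H(p')\ge0$ under every outcome, the inequality $e^x\ge1+x$ gives
$$E\big[V(p')e^{4\Lambda^3(H(p)-H(p'))}\big]\ge E\,V(p')+4\Lambda V(p)G\ge V(p).$$
So $V(p_n)e^{-4\Lambda^3H(p_n)}$ is a submartingale. Optional stopping and (4) finish the proof. $\square$

### 4.3. Proof of Theorem 3: Upper Bound

The policy is built from two procedures, given below. A *sieve* (Lemma 2) concentrates the weight of a set of packets on two of them. A *duel* (Lemma 3) concentrates the weight of two point packets on one, using a third packet as a reserve. Both consist of moves, so the policy is monotone.

**Parameters.** Let $M=\lfloor\log_2L\rfloor$, fix an integer $14\le K<M$, and put $J=M-K$. Every sieve and duel uses tolerance $\varepsilon=1/(4L^2)$. Define
$$m_j=2^{-j-2}\ \ (1\le j<J),\qquad m_J=240K/L,\qquad m_0=1-\sum_{j=1}^Jm_j,$$
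$$r_j=m_j/4,\qquad d_j=60(M-j)/r_j\qquad(1\le j\le J).$$
Since $960K2^{-K}\le1$, we have $m_J\le2^{-J-2}$. Moreover $d_J=L$, and
$$d_j\le960(M-j)2^{-(M-j)}L\le L\qquad(1\le j<J). \tag{6}$$

**The policy.** Write the prior as a sum of $J+1$ uniform *batches* of weights $m_0,\dots,m_J$. Split batch $0$ into $N$ point packets. For $1\le j<J$, partition the cells into blocks of sizes between $\lceil e^{d_j}\rceil$ and $2\lceil e^{d_j}\rceil$, and split batch $j$ into packets that are uniform on these blocks. Leave batch $J$ whole.

Sieve batches $0,\dots,J-1$ simultaneously. By concavity, each batch $j\ge1$, regarded as one packet, still has entropy at least $d_j$. To *discard* a packet means to leave it in the map and never move it again. For $j=0,\dots,J-1$, perform the following stage.

1. Discard all but the two heaviest packets of batch $j$. If $j\ge1$, split what remains into at most $8e^{d_j}$ point packets, sieve them, and again discard all but the two heaviest.
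2. If $j=0$, duel the two survivors. If $j\ge1$, duel the incumbent against each survivor in turn. The reserve is batch $j+1$, with $r=r_{j+1}$ and $d=d_{j+1}$. After each duel, the heavier packet becomes the incumbent and the lighter one is discarded.

Stop early if a duel fails or if the discarded weight exceeds $\frac14$.

**The duels are admissible.** A batch serves as reserve at most twice, and this rescales all its packets by a common factor. Until its own stage or an early stop, batch $j\ge1$ therefore has weight in $[m_j/2,\,3m_j/2]$. This is at least $2r_j$. Also $r_j\le\frac1{32}$ and $r_jd_j\ge60$. Packets still waiting in batches $j\ge1$ weigh at most $\frac38$ in total. So the two duelling packets start with total weight at least $1-\frac38-\frac14=\frac38$.

**Error.** In stage $j$, the initial lighter weights of the duels sum to at most $2^{-j-1}$. For $j=0$ this is clear, and for $j\ge1$ they sum to at most $3m_j/2$. By Lemma 3, some duel fails with probability at most
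$$\sum_{j=1}^J6\cdot2^{-j}e^{-2(M-j)}\le6\cdot2^{-M}\sum_{i\ge14}(2/e^2)^i\le1/L.$$
There are at most $4J$ discarding operations, each of expected weight at most $\varepsilon$. So the expected discarded weight is at most $1/L$, and it exceeds $\frac14$ with probability at most $4/L$. On a completed run, all weight outside the incumbent is discarded or lies in batch $J$. Hence
$$\mathrm{err}\le6/L+3m_J/2\le361K/L.$$

**Cost.** The simultaneous sieves take $L/C+O(\sqrt{L\ln L})$ views. Stage $0$ takes $O(\ln L)$ views, and stage $j\ge1$ takes $O(d_j+\ln L)$. By (6), the total is
$$L/C+O(\sqrt{L\ln L})+O(K2^{-K}L).$$
Choose $A$ so that the second term is at most $D/2$, and choose the least $K\ge14$ for which the third is at most $D/2$. Then $K=O(\ln(2+L/D))$. Also $K<M$ for large $N$, because $D\ge\sqrt L$. $\square$

**Lemma 2. (Sieve)** *Take any $n$ packets of total weight $m$, and let $0<\varepsilon\le\frac12$. There is a sequence of at most*
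$$\ln n/C+O\big(\sqrt{\ln n\,\ln(1/\varepsilon)}+\ln(1/\varepsilon)\big)$$
*moves on these packets, after which their expected weight outside the two heaviest is at most $\varepsilon m$. This holds whatever moves are made on other packets at the same time.*

*Proof.* Assume $n\ge3$ and rescale the weights so that $m=1$. Put $\ell=\ln(4/\varepsilon)$ and $\rho=\min\{\frac12,\sqrt{\ell/\ln n}\}$.

The first phase combines the vertex argument familiar from discrepancy theory [2] with a power potential in the style of Gallager [8]. The set (5) is a cube cut by two linear equations. A vertex of it has $|u_k|=\gamma$ for all but at most two packets. Play such a vertex at each step. Let
$$\Psi=\sum_kw_k^{1-\rho},\qquad\kappa=\tfrac12\big[(1+\gamma)^{1-\rho}+(1-\gamma)^{1-\rho}\big]<1.$$
In expectation, each term with $|u_k|=\gamma$ is multiplied by $\kappa$. The exceptional terms are at most $1$ and do not increase in expectation. So $E\Psi'\le\kappa\Psi+2(1-\kappa)$. Initially $\Psi\le n^\rho$, and therefore $E\Psi\le3$ after $\lceil\rho\ln n/\ln(1/\kappa)\rceil$ moves. Since $\ln(1/\kappa)=\rho C+O(\rho^2)$ and is positive on $(0,\frac12]$, this number is at most $\ln n/C+O(\rho\ln n+1)$.

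Set aside the packets of weight below $e^{-\ell/\rho}$. Their total weight is at most $e^{-\ell}\Psi$, which has expectation at most $3e^{-\ell}$. At most $e^{\ell/\rho}$ packets remain. If at most two remain, we are done.

The second phase acts on the remaining packets. A bar denotes a weighted mean over them. Put $\varphi_k=1$ if $s_k\ge\bar s$ and $\varphi_k=-1$ otherwise. Draw independent fair signs $\xi_k$, and set
$$\beta=\frac{\sum_kw_k\xi_k(s_k-\bar s)}{\sum_kw_k|s_k-\bar s|},\qquad v_k=\xi_k-\beta\varphi_k,\qquad u_k=\frac\gamma4(v_k-\bar v),$$
with $\beta=0$ if the denominator vanishes. Since $|v_k|\le2$ and $\sum_kw_kv_k(s_k-\bar s)=0$, this is a move.

Among any three packets, two have the same $\varphi$. Let $x_1,x_2,x_3\in(0,2)$ be the factors multiplying the three weights, with this pair listed first. Then $E(x_1-x_2)^2=\gamma^2/8$. The AM–GM inequality, applied to $\sqrt{x_1x_2},\sqrt{x_1x_2},x_3$, gives
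$$(x_1x_2x_3)^{1/3}\le\frac{x_1+x_2+x_3-(\sqrt{x_1}-\sqrt{x_2})^2}3\le\frac{x_1+x_2+x_3}3-\frac{(x_1-x_2)^2}{24}.$$
Let $\Phi$ be the sum, over all triples of remaining packets, of the geometric mean of their weights. Since $Ex_i=1$, we get $E\Phi'\le(1-\gamma^2/192)\Phi$. Initially $\Phi\le e^{3\ell/\rho}$, so $E\Phi\le e^{-\ell}$ after $O(\ell/\rho)$ moves.

A packet outside the two heaviest weighs no more than the geometric mean of the triple it forms with them. So these packets weigh at most $\Phi$ in total. The two phases together leave expected weight at most $4e^{-\ell}=\varepsilon$ outside two packets. They use $\ln n/C+O(\rho\ln n+\ell/\rho)$ moves, which is the stated bound. $\square$

**Lemma 3. (Duel)** *Take two point packets of total weight at least $\frac38$, the lighter of weight $q_0$, and a reserve packet of weight $z_0$ and entropy at least $d$. Let $0<r\le\min\{z_0/2,\frac1{10}\}$, $rd\ge60$ and $0<\varepsilon\le\frac12$. There is a sequence of $O(\ln(1/\varepsilon))$ moves on these packets, halted as a failure if the reserve's weight leaves $[z_0-r,z_0+r]$, such that*
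$$P(\text{failure})\le6q_0e^{-rd/30},\qquad E[q\,\mathbf 1_{\text{no failure}}]\le\varepsilon,$$
*where $q$ is the final weight of the lighter point packet.*

*Proof.* At each step, let $q\le x$ be the two point weights and $z$ the reserve's weight, with scores $s_q,s_x,s_z$. Before a failure, $x\ge\frac18$ and $z\ge r$. Also $d\ge600$. Hence
$$s_z-s_x\ge d-\ln8\ge d/2,\qquad|s_q-s_x|\le\ln(1/q).$$
Put $\theta=\gamma/2$ and
$$\Delta=-\theta q\,\frac{s_q-s_x}{s_z-s_x}.$$
Under outcome $y$, change the weights $q,z,x$ by $y\theta q$, $y\Delta$ and $-y(\theta q+\Delta)$ respectively. Both equations in (5) hold. Since $\ln(1/q)\le\frac32q^{-1/4}$,
$$|\Delta|\le3\theta q^{3/4}/d\le\theta r/20. \tag{7}$$
So $|\Delta|\le\gamma z$ and $\theta q+|\Delta|\le\gamma x$, and this is a move.

The new lighter weight satisfies $q'\le q(1+y\theta)\le1$. Thus $E\sqrt{q'}\le(1-\theta^2/8)\sqrt q$. As $q\le\sqrt q$, the second claim holds after $O(\ln(1/\varepsilon))$ moves.

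For the first claim, let $Z=d(z-z_0)/30$. By (7), its increment is $y\zeta$ with $|\zeta|\le\theta q^{3/4}/10$. Let $B(q)=1+\frac32q-q^{3/2}$. On $[0,1]$ we have $1\le B\le\frac32$ and $0\le B'\le\frac32$. The binomial series gives
$$\tfrac12\big[B(q(1+\theta))+B(q(1-\theta))\big]\le B(q)-\tfrac38\theta^2q^{3/2}.$$
Using $\cosh\zeta\le1+\zeta^2$ and $|\sinh\zeta|\le2|\zeta|$, we obtain, for either sign,
$$\begin{aligned}E\big[e^{\pm y\zeta}B(q')\big]&\le\cosh\zeta\,\big(B(q)-\tfrac38\theta^2q^{3/2}\big)+\tfrac32\theta q\,|\sinh\zeta|\\&\le B(q)+\big(-\tfrac38+\tfrac3{200}+\tfrac3{10}\big)\theta^2q^{3/2}\le B(q).\end{aligned}$$
So $B(q)\cosh Z-1$ is a nonnegative supermartingale that starts at no more than $\frac32q_0$. At a failure it exceeds $\cosh(rd/30)-1\ge\frac14e^{rd/30}$. Optional stopping proves the first claim. $\square$

### 4.4. Proof of Theorem 4

Split the prior into $N$ point packets and sieve them with tolerance $\varepsilon/2$. Label the two heaviest cells $1$ and $2$. Let $m$ be their total probability, and put $\pi=p(1)/m$, $x=\ln(\pi/(1-\pi))$ and $\lambda=\ln\Lambda$.

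In each further view, give every other cell the likelihood $\pi W(y|1)+(1-\pi)W(y|2)$. The probabilities of those cells then stay fixed, and the entropy equals $H_0+m\,h(\pi)$ for a constant $H_0$. Since the sieve is monotone, every map in the run has entropy at least $H_0$.

If $x\notin\lambda(\mathbb Z+\frac12)$, let $x+\alpha$ and $x-\alpha'$ be the neighbouring points of this set, so that $\alpha+\alpha'=\lambda$. Use once the binary view
$$W(+|2)=\frac{1-e^{-\alpha'}}{e^{\alpha}-e^{-\alpha'}},\qquad W(+|1)=e^\alpha\,W(+|2).$$
Its likelihood ratios between cells $1$ and $2$ are $e^\alpha$ and $e^{-\alpha'}$. So it satisfies Definition 1 and moves $x$ into $\lambda(\mathbb Z+\frac12)$.

Thereafter use graded views with $g_1=\gamma$ and $g_2=-\gamma$, which change $x$ by $\pm\lambda$. After each view that follows the sieve, $|x|\ge\lambda/2$. Hence $\min\{\pi,1-\pi\}\le b$, and the entropy is at most $H_0+\eta^*$. This proves $R\le\eta^*$.

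Each of these graded views multiplies the expectation of $\sqrt{\pi(1-\pi)}$ by $\sqrt{1-\gamma^2}$. After $O(\ln(1/\varepsilon))$ of them, $E\min\{\pi,1-\pi\}\le\varepsilon/2$. Together with the weight left by the sieve, the error is at most $\varepsilon$. $\square$

## 5. Discussion

The flipped cells of [1], where the majority of the probability passes from one cell to another, are how a noisy search corrects its mistakes. When likelihood ratios are bounded, a flip requires a map of entropy at least $\eta^*$. A policy that forbids the entropy to rise loses the ability to correct itself as soon as it falls below that level. A system that needs arbitrarily high confidence should therefore tolerate a rebound. With freely chosen views, one bit is always enough.

Some restriction on the recognizer is needed. If a view could either reveal the target exactly or say nothing, repeating it would be monotone and free of error. Our lower bounds also concern a fixed partition. They do not cover schemes that lower the entropy by changing the cells, as the multiscale maps suggested in [1] might.

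The lower bounds survive any geometric restriction on the views. The constructions assume that all the required views are available at unit cost, and their constants are large. They show that the bounds cannot be improved in order, and are not intended as practical planners. For sharp views, Theorem 2(iii) gives a strictly higher floor, of order at least $\ln\ln N/\ln N$. We have not proved a matching upper bound for that class.

## 6. Conclusions

For a uniform prior on $N$ fixed cells and bounded likelihood ratios, guaranteeing that the target map entropy never rises forces error $\Omega(1/\ln N)$. Freely graded views attain this order. With slack $D\ge A\sqrt{\ln N\ln\ln N}$, their optimal error is $\Theta(\ln(2+\ln N/D)/\ln N)$. With freely chosen views, arbitrarily small error is possible exactly when the tolerated rebound is at least $h(1/(1+\sqrt\Lambda))$.
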